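# Kernel regression scaled by the sample variance matrix: sharp tail conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bierens (1987) made the Nadaraya–Watson estimator affine invariant by scaling its kernel with the sample variance matrix, and justified this under finite fourth moments. We determine how heavy the tails of the regressors may be. The data are i.i.d. with $k\ge2$ regressors, and the density, regression function and conditional variance are bounded.

With power-law window widths or neighbor counts, the estimator is consistent at almost every point if the tail is $O(t^{-2})$. For any $\psi(t)\to\infty$, we construct a smooth density with tail $O(\psi(t)t^{-2})$ and a zero–one regression function for which it is inconsistent at almost every point. The construction uses Nikodym sets.

We also find the exact tail condition for consistent forecasting with the normal kernel and a power-law window width. Finally, for smooth models with tail $O(t^{-p})$, $p<2$, we find the worst-case effective sample size of the method. If $p\le2(k-1)/(k+1)$, there are smooth models in which no window width makes the estimator with a nonnegative, radially nonincreasing kernel consistent.

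## 1 Introduction

Regressors come in different units and are usually correlated. A common remedy is to measure distances between them in the Mahalanobis metric of the sample variance matrix $\hat V$. In density estimation the device goes back at least to Fukunaga (1972). Bierens (1987, Section 5.1) derived it for regression from his linear translation invariance principle: an affine change of the regressors should leave the estimate unchanged. His Theorem 5.1.1 shows that the usual asymptotic theory survives if the regressors have four moments.

Variables such as wealth and firm size are often modeled with much heavier tails. If the variance is infinite, $\hat V$ diverges, and the smoothing window is an ellipsoid whose length, thinness and direction are set by remote observations. Each of these three features can destroy consistency. Writing $T(t)=P(|x_1|>t)$ for the tail of the regressor vector, we find where this happens.

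1. **Length.** With the normal kernel and window width $cn^{-\tau}$, out-of-sample forecasts are consistent for all bounded regression functions if and only if $T(t)=o(t^{-2/(1+2\tau)})$.

2. **Direction.** Consistency at almost every point holds if $T(t)=O(t^{-2})$, which allows an infinite variance. If this bound is multiplied by any function tending to infinity, consistency can fail at almost every point, although the windows shrink and contain ever more observations. The same dichotomy holds for Mahalanobis nearest-neighbor regression.

3. **Thinness.** If $T(t)=O(t^{-p})$ with $p<2$ and the window width is chosen freely, the effective sample size is in the worst case $n^{\kappa}$, where $\kappa=1-(k-1)(1/p-1/2)$. For one Cauchy and two normal regressors $\kappa=0$, and the normal-kernel estimator can be inconsistent however its window width is chosen.

The second result is the main one. Without scaling, kernel and nearest-neighbor estimators are consistent at almost every point under no moment condition on the regressors. See Devroye (1981) and Greblicki, Krzyżak and Pawlak (1984). Consistency with data-dependent metrics is treated by Stone (1977) and by Devroye, Györfi and Lugosi (1996, Chapter 26), under conditions that keep the eccentricity of the windows bounded. Biau et al. (2012) obtain affine invariance from a different metric, and Wand and Jones (1993) show that sphering can be inefficient. We know of no earlier sharp tail conditions for the sample variance matrix.

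That thin rectangles in arbitrary directions can defeat the differentiation of integrals was observed by Zygmund, as a consequence of the set constructed by Nikodym (1927). See de Guzmán (1975), and D'Aniello et al. (2023) for single sequences of rectangles. Our contribution is that i.i.d. sampling can generate such windows by itself, and exactly when the tail bound allows it. The failures are due to the sample variance matrix. We do not claim that they affect every affine invariant estimator.

Section 2 sets out the model and three lemmas. Section 3 treats measurable regression functions and contains the main construction. Section 4 asks what the window width can repair in smooth models. The proofs of the lemmas are in the Appendix.

## 2 Preliminaries

### 2.1 The estimator

The following assumption is maintained throughout.

**Assumption 2.1.1.** The pairs $(y_j,x_j)\in R\times R^k$, $k\ge2$, are i.i.d., and $x_j$ has a bounded density $h$. The regression function $g(x)=E(y_j\mid x_j=x)$ and the conditional variance of $u_j=y_j-g(x_j)$ are bounded.

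We consider radial kernels
$$K(w)=\Lambda([\,|w|,\infty)),\qquad \int K(w)\,dw=1,\qquad \int e^t\,d|\Lambda|(t)<\infty, \tag{2.1.1}$$
where $\Lambda$ is a signed measure on $(0,\infty)$. This class contains the normal kernel, the uniform kernel on the unit ball $B$, and the higher-order normal mixtures of Bierens (1987, (2.2.36)). Let $\bar K(w)=|\Lambda|([\,|w|,\infty))$. For a positive definite matrix $A$, let $K_A(z)=K(A^{-1}z)/\det A$.

With $\hat V=n^{-1}\sum_j(x_j-\bar x)(x_j-\bar x)'$ and window width $\gamma$, put $A=\gamma\hat V^{1/2}$ and
$$\hat h(x)=\frac1n\sum_{j=1}^nK_A(x_j-x),\qquad \hat g(x)=\frac1{n\hat h(x)}\sum_{j=1}^ny_jK_A(x_j-x). \tag{2.1.2}$$
Set $\hat g(x)=0$ where this is undefined. The Mahalanobis distances $d_j=|\hat V^{-1/2}(x_j-x)|$ are well defined and distinct with probability 1 when $n>k$.

For $c>0$ and $0<\tau<1/k$ we consider two rules.

- **Rule F** (fixed): $\gamma=cn^{-\tau}$.
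- **Rule N** (nearest neighbor): $\gamma$ is the $q_n$-th smallest $d_j$, where $q_n=\lceil cn^{1-k\tau}\rceil$.

Rule F is the one used by Bierens. Rule N with the uniform kernel is Mahalanobis nearest-neighbor regression. Both give affine invariant estimates.

To treat them together, define the *nominal window*
$$D_n(V)=n^{-\tau}(\det V)^{-\iota/(2k)}V^{1/2}, \tag{2.1.3}$$
with $\iota=0$ for Rule F and $\iota=1$ for Rule N. Matrix inequalities refer to the positive semidefinite order, $\|\cdot\|$ is the operator norm, and $C$ denotes constants that may change.

### 2.2 Three lemmas

**Lemma 2.2.1.** *We have $1/\lambda_{\min}(\hat V)=O_p(1)$. If $T(t)=O(t^{-p})$ with $0<p<2$, then $\|\hat V\|^{1/2}=O_p(n^{a})$, where $a=1/p-1/2$. If $T(t)=o(t^{-p})$, then $\|\hat V\|^{1/2}=o_p(n^a)$.*

The next lemma removes the sampling error whatever the shape of the window. It follows the uniform-in-bandwidth approach; compare Einmahl and Mason (2005).

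**Lemma 2.2.2.** *Fix $x$. Let $A$ be a positive definite function of $x_1,\dots,x_n$, let $N=n\det A$, and suppose that $N/\log n\to\infty$ in probability. Then*
$$\hat h(x)=(K_A*h)(x)+o_p(1),\qquad \hat h(x)\hat g(x)=(K_A*(gh))(x)+o_p(1). \tag{2.2.1}$$
*If $g$ is Lipschitz, then*
$$\hat h(x)[\hat g(x)-g(x)]=(K_A*(gh))(x)-g(x)(K_A*h)(x)+O_p\!\left(\frac{1+\|A\|\sqrt{\log n}}{\sqrt N}\right), \tag{2.2.2}$$
*uniformly over $g$ with a given Lipschitz constant.*

What remains is geometry. For a number $\chi$, denote
$$\Delta(D,t;x,\chi)=\int_{|w|\le t}\big(|h(x+Dw)-h(x)|+|g(x+Dw)-\chi|\big)\,dw. \tag{2.2.3}$$
We call $\hat V$ *comparable* to nonrandom matrices $V_n$ if $Q_n^{-1}V_n\le\hat V\le Q_nV_n$ with $Q_n=O_p(1)$.

**Lemma 2.2.3.** *Consider either rule, along any sequence of sample sizes. Let $h(x)>0$ and let $(\chi_n)$ be bounded. Suppose that*
$$\Delta(D_n(\hat V),t;x,\chi_n)\to0\quad\text{in probability for }t=1,2,\dots \tag{2.2.4}$$
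*Then $A=\hat c\,D_n(\hat V)$, where $\hat c$ converges in probability to a positive constant. Moreover, $\hat h(x)\to h(x)$ and $\hat g(x)-\chi_n\to0$ in probability. If $\hat V$ is comparable to $V_n$, it suffices to verify (2.2.4) with $V_n$ in place of $\hat V$.*

## 3 Measurable regression functions

### 3.1 Out-of-sample forecasts

Let $x_0$ have density $h$ and be independent of the sample. We call the forecasts consistent if $\hat g(x_0)-g(x_0)\to0$ in probability.

Under either rule, a sufficient condition is
$$\|D_n(\hat V)\|\to0\quad\text{in probability.} \tag{3.1.1}$$
Indeed, for bounded $f$ we have $\int|f(x+z)-f(x)|h(x)\,dx\to0$ as $z\to0$. Hence (3.1.1) gives $E\Delta(D_n(\hat V),t;x_0,g(x_0))\to0$ for every $t$. Every subsequence therefore has a further subsequence along which (2.2.4) holds, with $\chi_n=g(x)$, at almost every $x$ with $h(x)>0$. Lemma 2.2.3 and bounded convergence give consistency of the forecasts.

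**Theorem 3.1.1.** *Use Rule F and let $p=2/(1+2\tau)$. If $T(t)=o(t^{-p})$, the forecasts are consistent. Conversely, let $K$ be the normal kernel and let $h$ be any bounded density for which $T(t)\ne o(t^{-p})$. Then the forecasts are inconsistent in one of the models $y_j=\cos(\xi'x_j)$, $y_j=\sin(\xi'x_j)$, $\xi\in R^k$.*

*Proof.* Since $1/p-1/2=\tau$, the first statement follows from Lemma 2.2.1 and (3.1.1).

For the converse, suppose that the forecasts are consistent in all these models. Let $w_j(x)$ be the weight of $y_j$ in $\hat g(x)$. Draw an index $J$ with probabilities $w_j(x_0)$. Then $E\exp[i\xi'(x_J-x_0)]\to1$ for every $\xi$, so $x_J-x_0\to0$ in probability.

Take $\delta>0$ so small that $\int|h(x+z)-h(x)|\,dx\le1/2$ for $|z|\le\delta$. Condition on a sample with $\|A\|\ge\delta$. Let $z$ be an eigenvector of $A$ for its largest eigenvalue, with $|z|=\delta$. Let $S$ be the set of $x$ at which the observations within Euclidean distance $\delta/4$ of $x$ have total weight at least $3/4$.

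Suppose that $x$ and $x+z$ both lie in $S$, and consider the balls of radius $\delta/4$ around them. The ratio of the weights of these two balls changes by a factor of at least 9 when we pass from $x$ to $x+z$. But $w_j(x+z)/w_j(x)$ is proportional to $\exp[z'(x_j-x)/\|A\|^2]$, which varies over the two balls by a factor of at most $e^{3/2}<9$.

Thus $S$ and $S+z$ are disjoint, so $\int_Sh\le3/4$. It follows that
$$P(|x_J-x_0|>\delta/4)\ge\tfrac1{16}P(\|A\|\ge\delta).$$
Consequently $\|A\|\to0$ in probability. Since $\|\hat V\|\ge|x_j-x_1|^2/(2n)$ for every $j$, we get $\max_j|x_j|=o_p(n^{1/p})$. This implies $nT(n^{1/p})\to0$, and hence $T(t)=o(t^{-p})$. ∎

### 3.2 Pointwise consistency

Shrinking windows suffice at a random point. At a fixed point we need more, and we shall use the fact that the windows are nested up to a constant factor.

**Theorem 3.2.1.** *Let $T(t)=O(t^{-2})$. Under either rule, $\hat g(x)\to g(x)$ in probability at almost every $x$ with $h(x)>0$.*

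*Proof.* Denote
$$V_n=I+E[x_1x_1'\,1(|x_1|\le\sqrt n)].$$
The tail bound gives
$$n^{-1}E|x_1|^41(|x_1|\le\sqrt n)\le C,\qquad \sqrt n\,E|x_1|1(|x_1|>\sqrt n)\le C.$$
By the first inequality, the observations with $|x_j|\le\sqrt n$ contribute $V_n+O_p(1)$ to $n^{-1}\sum x_jx_j'$. By the second, the contribution of the others has norm at most
$$\Big[n^{-1/2}\sum_j|x_j|1(|x_j|>\sqrt n)\Big]^2=O_p(1).$$
Also $\bar x=O_p(1)$, so $\|\hat V-V_n\|=O_p(1)$. Since $V_n\ge I$ and $1/\lambda_{\min}(\hat V)=O_p(1)$, the matrix $\hat V$ is comparable to $V_n$.

For $n'\ge n$ the tail bound also gives
$$V_n\le V_{n'}\le V_n+C[1+\log(n'/n)]I\le C[1+\log(n'/n)]V_n. \tag{3.2.1}$$
The factor $n^{-\tau}$ in (2.1.3) dominates the logarithm, and $\det V_n$ is nondecreasing. Hence the ellipsoids $E_n=D_n(V_n)B$ have diameters tending to zero and satisfy $E_{n'}\subset C_0E_n$ for all $n'\ge n$.

The classical Vitali argument now applies. Fix $t$. From a finite family of translates of the sets $tE_n$, select a disjoint subfamily greedily, in order of increasing $n$. Every discarded set lies in the concentric $(1+2C_0)$-fold dilate of a selected one. The maximal average over the sets $x+tE_n$ is therefore of weak type $(1,1)$. By approximation with continuous functions, these averages converge almost everywhere to $f(x)$ for every locally integrable $f$.

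Apply this to $|h-r|$ and $|g-r|$ for rational $r$. We obtain $\Delta(D_n(V_n),t;x,g(x))\to0$ for almost every $x$ and all integers $t$. Lemma 2.2.3 completes the proof. ∎

Note that the theorem covers Student's distribution with two degrees of freedom, for which $\hat V$ diverges.

### 3.3 Inconsistency at almost every point

The tail bound in Theorem 3.2.1 cannot be relaxed by any diverging factor.

**Theorem 3.3.1.** *Let $0<\tau<1/k$, and let $\psi(t)\to\infty$ as $t\to\infty$. There exist a positive density $h$ with bounded derivatives of all orders and a Borel function $g:R^k\to\{0,1\}$ such that:*

*(I) $T(t)\le\psi(t)/t^2$ for large $t$, and $E|x_1|^p<\infty$ for all $0<p<2$.*

*(II) For each of the two rules and for Lebesgue-almost every $x$, there is a sequence of sample sizes along which $\hat g(x)\to0$ in probability, and another along which $\hat g(x)\to1$ in probability.*

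*The sequences do not depend on the kernel, on $c$, or on the distribution of the errors.*

We use the following form of Nikodym's theorem; see Nikodym (1927), Davies (1952) and Falconer (1986).

> There is a Lebesgue null set $Z\subset R^2$ such that almost every $x\in R^2$ lies on a line contained in $Z\cup\{x\}$.

We need a finite version. Call a set *periodic* if it is invariant under integer translations. Its *density* is its measure in the unit cube.

**Lemma 3.3.1.** *For $0<\epsilon<1$ there exist periodic open sets $U,G\subset R^k$, a finite set $\Theta$ of unit vectors, and $\rho\in(0,1]$ with the following properties. The density of $U$ is at most $\epsilon$, and that of $G$ is at least $1-\epsilon$. For each $x\in G$ there is a $\theta\in\Theta$ such that*
$$x+s\theta+z\in U\qquad\text{whenever }\epsilon\le|s|\le1/\epsilon\text{ and }|z|\le\rho. \tag{3.3.1}$$

The idea of the construction is to place small probability masses at remote points. Each mass, once it enters the sample, stretches the window into a needle pointing toward it. The stretching is tuned to offset the factor $n^{-\tau}$. The needle then keeps its length while it runs through all directions in $\Theta$.

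*Proof of Theorem 3.3.1.* We may assume that $1\le\psi(t)\le\log(e+t)$ for all $t\ge0$.

*Step 1: The needles.* We divide the indices $i=1,2,\dots$ into consecutive finite blocks $b=1,2,\dots$, constructed in turn. Let $\chi_b=b\bmod2$. Assign block $b$ to Rule F if $b\equiv0,1\pmod4$ and to Rule N otherwise, and use the corresponding value of $\iota$. Start with $V_0=I$ and $\alpha_0=1$.

For block $b$, take $U_b,G_b,\Theta_b,\rho_b$ from Lemma 3.3.1 with $\epsilon=2^{-b}$. The block has one index $i$ for each direction $\theta_i\in\Theta_b$. For these indices, successively choose a number $e_i$ and a positive integer $R_i$ such that, with $V_i=V_{i-1}+e_i^2\theta_i\theta_i'$,
$$e_i\ge2^b\|V_{i-1}\|^{1/2}/\rho_b,\qquad (\det V_i)^{-\iota/(2k)}(\theta_i'V_i\theta_i)^{1/2}=R_i^\tau. \tag{3.3.2}$$
Also require $R_i\ge2b^2R_{i-1}$ unless $i$ is the first index of the block. These choices are possible because the left side of the equality in (3.3.2) is continuous in $e_i$ and grows like $e_i^{1-\iota/k}\to\infty$.

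Next choose a large integer $n_b^*$ and put
$$n_i=R_in_b^*,\qquad \alpha_i=b/n_i,\qquad \ell_b=(n_b^*)^{-\tau},\qquad D_i=D_{n_i}(V_i).$$
By (3.3.2),
$$|D_i\theta_i|=\ell_b,\qquad |D_iv|\le2^{-b}\rho_b\ell_b|v|\quad\text{for }v\perp\theta_i. \tag{3.3.3}$$

The $e_i$ do not depend on $n_b^*$. We can therefore take $n_b^*$ so large that:

(a) $\alpha_i\le\alpha_{i-1}/(2b^2)$ for every $i$ in the block, including the first;

(b) $\ell_b\le1/b$, and $\ell_b\sqrt k\le\lambda_{\min}(D_{i'})$ for all $i'$ in earlier blocks;

(c) $\min\{4\sum e_i^2,\ t^2\sum\alpha_i\}\le2^{-b-1}\psi(t)$ for all $t\ge0$, the sums being over the block.

In (c), the first term suffices for large $t$ because $\psi(t)\to\infty$. On the remaining bounded range, the second term tends to zero uniformly as $n_b^*\to\infty$.

*Step 2: The regressors.* By (a), $\sum_{i\ge1}\alpha_i\le1$. Draw a label that equals $i$ with probability $\alpha_i$, $i\ge1$, and equals zero otherwise. For label $i\ge1$ let $\zeta=\pm\alpha_i^{-1/2}e_i\theta_i$, with a fair random sign. For label zero let $\zeta=0$. Put $x_1=\xi+\zeta$, where $\xi$ is an independent standard normal vector.

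The density $h$ is a location mixture of standard normal densities. It is therefore positive and has bounded derivatives of all orders. By Markov's inequality and (c),
$$t^2P(|\zeta|>t/2)\le\sum_b2^{-b-1}\psi(t)=\psi(t)/2.$$
Adding the normal tail proves (I).

*Step 3: The sample variance matrix.* Let $i$ belong to block $b$ and let $n=n_i$. By (a), the probability that the sample contains a label larger than $i$ is at most $n_i\alpha_i/b^2=1/b$. Outside this event the sample coincides with a sample from $\xi+\zeta1(\text{label}\le i)$.

The vector $Y=V_i^{-1/2}[\xi+\zeta1(\text{label}\le i)]$ has mean zero and variance matrix $I$. Since $V_i\ge I$ and $|V_i^{-1/2}e_{i'}\theta_{i'}|\le1$ for $i'\le i$,
$$E|Y|^4\le C\Big(1+\sum_{i'\le i}\alpha_{i'}^{-1}\Big)\le C/\alpha_i.$$
Thus $E|Y|^4/n_i\le C/b$. By Chebyshev's inequality,
$$V_i^{-1/2}\hat VV_i^{-1/2}\to I\quad\text{in probability along }n=n_i. \tag{3.3.4}$$

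*Step 4: The regression function.* Let $g(z)=1$ if there is a largest $b$ with $z\in\ell_bU_b$ and this $b$ is odd. Otherwise let $g(z)=0$. Then
$$g=\chi_b\quad\text{on }\ \ell_bU_b\setminus\bigcup_{b'>b}\ell_{b'}U_{b'}. \tag{3.3.5}$$

In a fixed cube, the complement of $\ell_bG_b$ has measure $O(2^{-b})$. By the Borel–Cantelli lemma, almost every $x$ lies in $\ell_bG_b$ for all large $b$. Fix such an $x$. Let $i=i(b)$ be an index in block $b$ whose direction satisfies (3.3.1) at $x/\ell_b$.

Fix $t$, and let $2^b\ge t$ and $|w|\le t$. By (3.3.3) and the symmetry of $D_i$,
$$D_iw=\ell_b[(\omega'w)\theta_i+z],\qquad \omega=D_i\theta_i/\ell_b,\qquad |\omega|=1,\qquad |z|\le\rho_b.$$
Hence $x+D_iw\in\ell_bU_b$ unless $|\omega'w|<2^{-b}$. The exceptional $w$ have measure at most $C2^{-b}t^{k-1}$.

Now let $b'>b$. By (b), every period cube of $\ell_{b'}U_{b'}$ that meets $x+tD_iB$ lies in $x+(t+1)D_iB$. So the $w\in tB$ with $x+D_iw\in\ell_{b'}U_{b'}$ have measure at most $C2^{-b'}(t+1)^k$. Summing over $b'$ and using (3.3.5),
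$$\int_{|w|\le t}|g(x+D_iw)-\chi_b|\,dw\le C2^{-b}(t+1)^k.$$

Since $h$ is continuous and $\|D_i\|\le2\ell_b\to0$, we get $\Delta(D_i,t;x,\chi_b)\to0$. By (3.3.4) and Lemma 2.2.3, $\hat g(x)-\chi_b\to0$ in probability along $n=n_{i(b)}$, as $b$ runs through the blocks assigned to the given rule. Both values of $\chi_b$ occur infinitely often among these blocks. ∎

Note that (I) and Lemma 2.2.1 imply (3.1.1). So the forecasts in this example are consistent under both rules, although the estimate converges at almost no point. The function $g$ is necessarily rough: under (3.1.1), Lemma 2.2.3 gives consistency at every continuity point of $g$.

The two refinements proposed by Bierens do not help. The sequences in (II) do not depend on $c$, so the conclusion persists when $c$ is cross-validated on a finite grid. His bias correction gives a vanishing weight to a second estimate with window width $cn^{-\delta\tau}$, $0<\delta<1$. That estimate is $O_p(1)$ by (I) and Lemmas 2.2.1 and 2.2.2, so the corrected estimator has the same limits.

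## 4 What the window width can repair

### 4.1 An attainable rate

We now turn to smooth models. As in Bierens (1987), let $\mathcal D_{k,m}$ be the class of functions whose derivatives of orders $0,\dots,m$ are continuous and bounded, where $m\ge2$. A kernel has order $m$ if its moments of orders $1,\dots,m-1$ vanish. For $0<p<2$ denote
$$a=\frac1p-\frac12,\qquad \kappa=1-(k-1)a. \tag{4.1.1}$$
Then $\kappa>0$ if and only if $p>2(k-1)/(k+1)$.

The meaning of $\kappa$ is simple. All but one of the axes of the window may be shorter than the longest by a factor $n^a$. A window of length $L$ then holds only about $n^\kappa L^k$ observations.

**Theorem 4.1.1.** *Let $T(t)=O(t^{-p})$ with $p<2$ and $\kappa>0$. Let $g,h\in\mathcal D_{k,m}$ and $h(x)>0$, and let $K$ have order $m$. Under Rule N with $q_n=\lceil n^{2m\kappa/(2m+k)}\rceil$,*
$$\hat g(x)-g(x)=O_p\big(n^{-m\kappa/(2m+k)}\big), \tag{4.1.2}$$
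*uniformly over $g$ whose derivatives of orders $0,\dots,m$ have a given bound.*

*Proof.* Put $L=n^{-\kappa/(2m+k)}$. Here $1-k\tau=2m\kappa/(2m+k)$, so by Lemma 2.2.1
$$\|D_n(\hat V)\|\le n^{-\tau}\big[\|\hat V\|/\lambda_{\min}(\hat V)\big]^{(k-1)/(2k)}=O_p(n^{-\tau+a(k-1)/k})=O_p(L).$$
Since $g$ and $h$ are Lipschitz, Lemma 2.2.3 applies. It gives $\|A\|=O_p(L)$, $1/N=O_p(L^{2m})$ and $\hat h(x)\to h(x)$.

By Taylor's theorem, $(K_A*f)(x)-f(x)=O(\|A\|^m)$ for $f=h$ and $f=gh$. The right side of (2.2.2) is therefore $O_p(L^m)$. ∎

### 4.2 A lower bound

Let $\bar y_{(i)}$ be the mean response of the $i$ observations nearest to $x$ in the Mahalanobis distance. We consider all estimators of the form
$$\tilde g(x)=\sum_{i=1}^n\pi_i\bar y_{(i)},\qquad \sum_{i=1}^n|\pi_i|\le Q, \tag{4.2.1}$$
where $Q\ge1$ is a constant. The bound on the coefficients need hold only with probability tending to 1.

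Summation by parts puts the kernel estimator in this form, with
$$\sum_i|\pi_i|\le\sum_j\bar K_A(x_j-x)\Big/\Big|\sum_jK_A(x_j-x)\Big|.$$
For a nonnegative, radially nonincreasing kernel we can therefore take $Q=1$, *whatever the window width*. For a sign-changing kernel the ratio tends to $\int\bar K$ if $\|A\|\to0$, the conditions of Lemma 2.2.2 hold, and $h$ is continuous and positive at $x$. Under these conditions the higher-order and bias-corrected estimators are covered too.

No special construction of the regressors is needed. We take
$$x_j=(s_j,v_j),\qquad s_j\sim\text{Student's }t_p,\qquad v_j\sim N(0,I_{k-1}),\qquad s_j\text{ and }v_j\text{ independent}. \tag{4.2.2}$$
Then $T(t)=O(t^{-p})$, and $h\in\mathcal D_{k,m}$ for every $m$.

**Theorem 4.2.1.** *Let (4.2.2) hold with $0<p<2$, and fix $x^*\in R^k$.*

*(I) Let $\kappa>0$ and $E(u_j^2\mid x_j)=\sigma^2>0$. There are functions $g_n$, with derivatives of orders $0,\dots,m$ bounded uniformly in $n$, with the following property. If $g=g_n$ and the coefficients in (4.2.1) are functions of the regressors, then*
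$$\frac{n^{-2m\kappa/(2m+k)}}{E\big([\tilde g(x^*)-g_n(x^*)]^2\mid x_1,\dots,x_n\big)}=O_p(1).$$

*(II) Let $\kappa\le0$ and $0<\epsilon<1$. There are a neighborhood of $x^*$ and a function $g:R^k\to[0,1]$ with bounded derivatives of all orders, equal to 1 on that neighborhood, with the following property. In the model $y_j=g(x_j)$, at every $x$ in the neighborhood,*
$$\liminf_{n\to\infty}P\Big(\max_{i\le n}\bar y_{(i)}\le\epsilon\Big)\ge1-\epsilon.$$

Part (I) shows that the rate (4.1.2) cannot be improved within the class considered there. In part (II), taking $\epsilon<1/Q$ makes every estimator (4.2.1) inconsistent on the neighborhood. This holds even if its coefficients depend on the responses, on $x$, and on the true model.

The proof rests on a count of the observations in a slab. Let $\hat\lambda$ be the sample variance of the $s_j$, and let $\Omega_n$ be the event
$$\tfrac14\operatorname{diag}(\hat\lambda,I_{k-1})\le\hat V\le4\operatorname{diag}(\hat\lambda,I_{k-1}).$$

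**Lemma 4.2.1.** *Under (4.2.2), $P(\Omega_n)\to1$ and $n^a/\sqrt{\hat\lambda}=O_p(1)$.*

*Moreover, there is a constant $C_1$, depending only on $k$, $p$ and $x^*$, for which the following holds. Let $x=(s,v)$ with $|x-x^*|\le1$. Let $0<\epsilon<1$, $H\ge C_1/\epsilon^2$, $0<L\le1/H$ and $0<r_0\le1$. Denote*
$$\nu=nHLr_0^{k-1},\qquad J=\#\{j:|s_j-s|\le L,\ |v_j-v|\le2r_0\}.$$
*Then $EJ\le C_1\nu/H$. On the event $\Omega_n\cap\{r_0\sqrt{\hat\lambda}\ge4HL\}$, except with probability at most $C_1/\nu$:*

*(a) at most $J$ observations satisfy both $d_j<r_0$ and $|s_j-s|\le L$;*

*(b) for every $r\ge r_0$, at most a fraction $\epsilon$ of the observations with $d_j\le r$ satisfy $|s_j-s|\le L$.*

*Proof of Theorem 4.2.1.* Write $x^*=(s^*,v^*)$. Let $\varphi$ be smooth, with $0\le\varphi\le1$, equal to 1 on $[-1/4,1/4]$ and zero outside $[-1/2,1/2]$.

*Part (I).* Put $L=n^{-\kappa/(2m+k)}$ and $g_n(s,v)=L^m\varphi((s-s^*)/L)$. Apply the lemma at $x^*$ with
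$$\epsilon=1/(4Q),\qquad H=C_1/\epsilon^2,\qquad r_0=MHLn^{-a},$$
where $M$ is a constant. Then $\nu=M^{k-1}H^kL^{-2m}\to\infty$ and $J=O_p(L^{-2m})$. By taking $M$ large, we can make the limiting probability of (a) and (b) arbitrarily close to 1.

Write $\tilde g(x^*)=\sum_jw_jy_j$. By (b) and (4.2.1), the observations with $d_j\ge r_0$ contribute at most $Q\epsilon L^m=L^m/4$ to $\sum_jw_jg_n(x_j)$. By (a), the others contribute at most $L^m(J\sum_jw_j^2)^{1/2}$.

Since $g_n(x^*)=L^m$, either the conditional bias is at least $L^m/2$ in absolute value, or $J\sum_jw_j^2\ge1/16$. The conditional mean squared error is therefore at least
$$\min\{L^{2m}/4,\ \sigma^2/(16J)\}.$$
This proves (I).

*Part (II).* Take a large constant $H$ and put
$$L=1/H,\qquad r_0=(\sqrt H/n)^{1/(k-1)},\qquad g(s,v)=\varphi((s-s^*)/L).$$
Let $x=(s,v)$ satisfy $|x-x^*|\le L/4$. Then $g(x)=1$, and $y_j=0$ unless $|s_j-s|\le L$.

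We have $\nu=\sqrt H$ and $P(J>0)\le C_1/\sqrt H$. Since $\kappa\le0$ means $a\ge1/(k-1)$,
$$r_0\sqrt{\hat\lambda}\ge H^{1/(2k-2)}\sqrt{\hat\lambda}/n^a.$$
For $H$ large enough and all large $n$, the lemma thus shows that (a), (b) and $J=0$ hold together with probability at least $1-\epsilon$. On this event $\bar y_{(i)}=0$ if the $i$-th distance is below $r_0$, and $\bar y_{(i)}\le\epsilon$ otherwise. ∎

### 4.3 A numerical example

Let one regressor have tail index $p=3/2$, as in (4.2.2), so that $\kappa=(7-k)/6$. For $m=2$, the best rate $n^{-r}$ has the following exponents.

| Number of regressors $k$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| $r$ with an unscaled kernel | 1/3 | 2/7 | 1/4 | 2/9 | 1/5 | 2/11 |
| $r$ with a kernel scaled by $\hat V$ | 5/18 | 4/21 | 1/8 | 2/27 | 1/30 | inconsistent |

With four regressors, scaling by $\hat V$ reduces the effective sample size from $n$ to $\sqrt n$. Higher-order kernels do not remove the loss: as $m$ increases, the exponent approaches $\kappa/2$ instead of $1/2$.

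## Appendix

*Proof of Lemma 2.2.1.* We have
$$\hat V=\frac1{2n^2}\sum_{i,j}(x_i-x_j)(x_i-x_j)'.$$
Keep only the pairs in a fixed ball of positive probability. This gives a lower bound that converges almost surely, and its limit is positive definite because $x_1$ has a density.

Next, $\|\hat V\|\le n^{-1}\sum_j|x_j|^2$. If $T(t)=O(t^{-p})$, then
$$P(\max_j|x_j|>Mn^{1/p})\le CM^{-p},\qquad E|x_1|^21(|x_1|\le Mn^{1/p})\le CM^{2-p}n^{2a}.$$
Markov's inequality gives the $O_p$ bound. If $T(t)=o(t^{-p})$, then for $M=1$ the two quantities are $o(1)$ and $o(n^{2a})$, which gives the $o_p$ bound. ∎

*Proof of Lemma 2.2.2.* Let $P$ be the law of $x_1$ and $P_n$ the empirical law. We use the relative deviation inequalities of Vapnik and Chervonenkis; see Boucheron, Bousquet and Lugosi (2005, Theorem 5.1). They imply the following for a class of sets with finite VC dimension. With probability at least $1-1/n$,
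$$|P_n(S)-P(S)|\le C\Big(\sqrt{P(S)\log n/n}+\log n/n\Big)\quad\text{for all }S\text{ in the class}, \tag{A.1}$$
where $C$ depends only on that dimension.

For a fixed bounded function $f$, apply (A.1) to the sets $E\cap\{\pm f>s\}$, where $E$ is an ellipsoid and $s\ge0$. The level sets of $f$ are nested, so the VC dimension is bounded in terms of $k$ alone.

Let $E_t=x+tAB$. Then
$$K_A(\cdot-x)=(\det A)^{-1}\int1_{E_t}\,d\Lambda(t),\qquad P(E_t)\le Ct^k\det A.$$
Integrating (A.1) over $s$ and $t$ gives, simultaneously for all $A$ with $N\ge\log n$,
$$\Big|\int fK_A(\cdot-x)\,d(P_n-P)\Big|\le C\sqrt{\frac{\log n}N}\int(1+t^{k/2})\sup_{E_t}|f|\;d|\Lambda|(t). \tag{A.2}$$
The same bound holds with $\bar K$ in place of $K$. In particular, $n^{-1}\sum_j\bar K_A(x_j-x)=O_p(1)$.

Given the regressors, $n^{-1}\sum_ju_jK_A(x_j-x)$ has mean zero and variance at most $CN^{-1}n^{-1}\sum_j\bar K_A(x_j-x)$. It is therefore $O_p(N^{-1/2})$.

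Now (2.2.1) follows from (A.2) with $f=1$ and $f=g$. For (2.2.2), take $f=g-g(x)$ and use $\sup_{E_t}|f|\le Ct\|A\|$. ∎

*Proof of Lemma 2.2.3.* Write $D=D_n(\hat V)$. Under Rule F we have $\hat c=c$. Under Rule N we have $\det D=n^{-k\tau}$. By (A.1) and (2.2.4), for every real $t>0$ the number of observations in $x+tDB$ is then
$$n^{1-k\tau}t^k\operatorname{vol}(B)\,[h(x)+o_p(1)].$$
Hence $\hat c^k\to c/[\operatorname{vol}(B)h(x)]$ in probability.

In both cases $n^{1-k\tau}/N=O_p(1)$, using Lemma 2.2.1 for Rule F. So (2.2.1) applies. For $f=h-h(x)$ and $f=(g-\chi_n)h$,
$$|(K_A*f)(x)|\le\sup|f|\int_{|w|>t}|K(w)|\,dw+C\hat c^{-k}\Delta(D,\hat ct;x,\chi_n).$$
Letting first $n\to\infty$ and then $t\to\infty$ shows that the left side is $o_p(1)$. This gives $\hat h(x)\to h(x)$ and $\hat g(x)-\chi_n\to0$.

Finally, suppose that $Q^{-1}V\le\hat V\le QV$. Then $Q^{-2}D_n(V)^2\le D^2\le Q^2D_n(V)^2$, and a change of variables gives
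$$\Delta(D,t;x,\chi)\le Q^k\Delta(D_n(V),Qt;x,\chi).$$
This proves the last assertion. ∎

*Proof of Lemma 3.3.1.* The union of the integer translates of $Z\times R^{k-2}$ is a periodic null set. Let $U$ be a periodic open set that contains it and has density at most $\epsilon$.

Take a dense sequence of unit vectors. Let $G^{(M)}$ be the set of $x$ for which (3.3.1) holds with $\rho=1/M$ and with one of the first $M$ vectors. These sets are periodic, open and increasing in $M$.

For almost every $x$ there is a direction $\theta$ such that the compact set $\{x+s\theta:\epsilon\le|s|\le1/\epsilon\}$ lies in $U$. This set has positive distance from the complement of $U$, so $x\in G^{(M)}$ for large $M$. The density of $G^{(M)}$ therefore tends to 1, and we take $G=G^{(M)}$ with $M$ large. ∎

*Proof of Lemma 4.2.1.* Given the $s_j$, the sample covariance of $s_j$ and $v_j$, divided by $\sqrt{\hat\lambda}$, is $N(0,I_{k-1}/n)$. The sample variance matrix of the $v_j$ tends to $I_{k-1}$. Hence $P(\Omega_n)\to1$.

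Moreover, $\hat\lambda\ge(\max_js_j-\min_js_j)^2/(2n)$, and $t^pP(s_1>t)$ has a positive limit. Hence $n^a/\sqrt{\hat\lambda}=O_p(1)$.

The bound on $EJ$ follows from the boundedness of the two densities. On the stated event, for $r\ge r_0$,
$$\{j:|s_j-s|\le HL,\ |v_j-v|\le r/4\}\subset\{j:d_j\le r\}\subset\{j:|v_j-v|\le2r\}. \tag{A.3}$$
The second inclusion gives (a).

For (b), let $r_l=2^lr_0$ for $l=0,\dots,l^*$, where $l^*$ is the first index with $r_l\ge1$. Denote $\nu_l=2^{l(k-1)}\nu$ and
$$S_l=\#\{j:|s_j-s|\le L,\ |v_j-v|\le4r_l\},\qquad W_l=\#\{j:|s_j-s|\le HL,\ |v_j-v|\le r_l/4\}.$$
In $S_{l^*}$, omit the restriction on $v_j$. By (A.3), every fraction in (b) is at most $\max_lS_l/W_l$.

These counts are binomial, with $EW_l\ge c_0\nu_l$ and $ES_l\le C\nu_l/H$, where $c_0>0$ and $C$ depend only on $k$, $p$ and $x^*$. If $C_1$ is large and $H\ge C_1/\epsilon^2$, Chebyshev's inequality gives
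$$P(W_l<c_0\nu_l/2)+P(S_l>\epsilon c_0\nu_l/2)\le C/\nu_l.$$
Since $\sum_l1/\nu_l\le2/\nu$, assertion (b) follows. ∎
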